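# A Sharp Limit on Improving Orthogonal Matching Pursuit for Random Exponentially Decaying Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maleh observed that Orthogonal Matching Pursuit (OMP) and its K-fold version (KOMP) recover exponentially decaying signals far better than his restricted isometry bounds predict. We determine how much better any method can do. Fix $0<q<1$, and consider real signals of length $N$ with $\lfloor N/2\rfloor$ randomly placed non-zero entries, the $n$th being $q^n$ times a uniform random factor in $[1-\eta,1]$, where $1/\ln N\le\eta\le1/2$. For $\log_{1/q}N\le M\le N/4$, we prove that every $M\times N$ matrix and every decoder incur $\ell_2$ error at least $\sqrt M\,N^{1-o(1)}q^M$ with probability tending to one. When $\eta\to0$, Orthogonal Least Squares with a Gaussian matrix attains this bound up to a factor $N^{o(1)}$. If also $M/\ln N\to\infty$, the best OMP iterate on a Gaussian matrix has error $\sqrt M\,N^{\gamma+o(1)}q^M$, where $\gamma=2\ln(1/q)/(1-q^2)>1$, and KOMP with fixed $K$ cannot lower this exponent.

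## 1. Introduction

Orthogonal Matching Pursuit is a greedy method for estimating a compressible signal $x\in\mathbb R^N$ from $M$ linear measurements

$$y=\Phi x. \tag{1.1}$$

Maleh [1] analyzed OMP and KOMP using the restricted isometry property (RIP). His error bound for $T$ iterations of OMP loses a factor of order $\sqrt T$ against the best $T$-term approximation. He also tested the algorithms on signals with randomly located coefficients decaying like $0.9^n$. There the pursuits beat all competitors, and 2-OMP tracked the best $T$-term error for some time before its accuracy collapsed. He concluded by predicting that OMP would rank very well in an average case theory.

The worst case side of [1] has since been improved considerably [2],[3],[4]. This paper takes up the experiment and the prediction. To rank OMP, one must know the smallest error that any method can achieve on such signals, with a freely designed matrix and unlimited computation. We find this error to within a factor $N^{o(1)}$, for a random model of the experiment.

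The main difficulty is the lower bound. There is no measurement noise, so only the signal's own tail hides its large entries. That tail is far from Gaussian, and an arbitrary matrix can reshape it by using columns of wildly different sizes.

Section 2 defines the model and reviews earlier work. Section 3 proves the lower bound. Section 4 gives upper bounds for OMP and for its normalized form, Orthogonal Least Squares (OLS), on Gaussian matrices. Section 5 shows that on these matrices neither more iterations nor a larger fixed $K$ improves the exponent of OMP.

## 2. Preliminaries

All signals and matrices are real. We write $\phi_i$ for the $i$th column of $\Phi$, $\Phi_S$ for the submatrix indexed by $S$, and $x_T$ for the best $T$-term approximation of $x$. A decoder is any measurable map $\mathbb R^M\to\mathbb R^N$. A Gaussian matrix has independent standard normal entries and is independent of the signal.

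The decay rate $q\in(0,1)$ is fixed, implied constants may depend on it, and limits are taken as $N\to\infty$. We set

$$\lambda=\ln(1/q),\qquad L=\frac{\ln N}{\lambda},\qquad \gamma=\frac{2\lambda}{1-q^2}. \tag{2.1}$$

Thus $q^{-L}=N$ and $\gamma>1$.

**Definition 1:** Let $1/\ln N\le\eta\le1/2$. The random decaying signal is

$$X=\sum_{n=1}^{\lfloor N/2\rfloor}q^n u_n e_{\pi(n)}, \tag{2.2}$$

where $\pi$ is a uniform permutation of $\{1,\dots,N\}$, the $u_n$ are uniform on $[1-\eta,1]$, and all are independent. We call $n$ the rank of the entry at $\pi(n)$.

The sorted entries obey $|X_{(n)}|\le q^n$, as in [1]. Some randomness in the amplitudes is necessary. Without it there are finitely many signals, and one generic measurement distinguishes them.

The algorithms we study are shown below. OMP is KOMP with $K=1$. For OLS, see [15].

| TABLE I: GREEDY PURSUITS |
|---|
| **INPUTS:** The matrix $\Phi$, the data $y$, and a number of iterations. At most $M$ indices may be selected. |
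| **ITERATION:** Start from $\Lambda=\emptyset$. Let $\Pi$ project orthogonally to the columns indexed by $\Lambda$, and let $r=\Pi y$. |
| KOMP adds to $\Lambda$ the $K$ new indices with the largest $\lvert\langle\phi_i,r\rangle\rvert$. |
| OLS adds to $\Lambda$ the new index with the largest $\lvert\langle\phi_i,r\rangle\rvert/\lVert\Pi\phi_i\rVert_2$. |
| **OUTPUT:** The estimate $\tilde x$, equal to $\Phi_\Lambda^\dagger y$ on $\Lambda$ and zero elsewhere. |

Maleh's condition for exact recovery by OMP was $\delta_{T+1}<1/(1+\sqrt T)$. Mo [2] found the sharp threshold $1/\sqrt{T+1}$. Zhang [3] obtained stable recovery under a constant RIP bound, with no $\sqrt T$ loss, by running $O(T)$ iterations, and Wang et al. [4] did the same for KOMP. These hypotheses need $M$ to be at least of order $T\ln(N/T)$. For the signal (2.2), they certify an error of only

$$q^{\,cM/\ln(N/M)}. \tag{2.3}$$

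Guarantees for a fixed signal and a random matrix go back to Tropp and Gilbert [5]. For exactly $T$-sparse signals with geometric decay, Wen et al. [6] showed that OMP succeeds with $(\sqrt T+O(\sqrt{\ln N}))^2$ Gaussian measurements. Fletcher et al. [7] showed that exponential power profiles benefit a sequential form of OMP.

Lower bounds for arbitrary matrices were proved by Do Ba et al. [8] and by Price and Woodruff [9]. They bound $M$ up to constant factors, which is too coarse when the error is exponential in $M$. The explicit bounds of [10] concern random ensembles and rely on additive Gaussian noise.

We show that, if $\eta\to0$ and $L\le M\le N/4$, the optimal error for (2.2) is

$$\sqrt M\,N^{1+o(1)}q^M. \tag{2.4}$$

This fixes the number of measurements needed for a given accuracy to within an additive $o(\ln N)$. We know of no earlier result of this precision for arbitrary matrices and noiseless compressible signals.

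## 3. Arbitrary Matrices and Decoders

We use four standard facts. Entropies are measured in nats.

**Lemma 1:** If $U$ is uniform on a box with side lengths $w_n$, then the total variation distance between $U$ and $U+z$ is at most $\sum_n|z_n|/w_n$.

**Lemma 2:** Every finite family of vectors contains a basis of its span in which all members of the family have coordinates in $[-1,1]$.

**Lemma 3:** Let $\omega$ have $r$ independent coordinates, and let $\mathbb P(\omega\in\mathcal G)\ge p$. For $s>0$, with probability at least $1-e^{-2s^2}$, one can move $\omega$ into $\mathcal G$ by changing at most $\sqrt r\,\big(s+\sqrt{\ln(1/p)/2}\big)$ coordinates.

**Lemma 4:** Suppose that $\Theta$ takes at most $n$ values given $Y$. Suppose that a list of at most $n'$ values, computed from $Y$ and independent randomness, contains $\Theta$ with probability at least $1-\delta$. Then $H(\Theta\mid Y)\le\ln2+\ln n'+\delta\ln n$.

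Lemma 1 follows by shifting one coordinate at a time. For Lemma 2, take a basis of maximal volume and apply Cramer's rule. Lemma 3 follows from the bounded differences inequality [12], and Lemma 4 is the list form of Fano's inequality.

**Theorem 1:** Let $X$ be as in Definition 1. Uniformly over $L\le M\le N/4$, all $\Phi\in\mathbb R^{M\times N}$, and all decoders $\Delta$,

$$\mathbb P\Big(\|\Delta(\Phi X)-X\|_2\le\sqrt M\,N\,q^{M+L^{0.93}}\Big)\longrightarrow0. \tag{3.1}$$

Note that $q^{L^{0.93}}=N^{-o(1)}$. By conditioning, the theorem also covers matrices and decoders drawn at random independently of $X$.

The idea is that the largest $t$ entries use up $t$ dimensions. Each of the other $M-t$ dimensions carries about $\lambda$ nats per rank. A good decoder extracts about $\ln N+\frac12\ln M$ nats per rank, from a location and from extra digits of an amplitude.

Decoding one geometric scale after another, and adding randomness to hide rounding errors, are ideas from [8]. The use of Lemma 3 to obtain a strong converse is from [11]. Step 2 uses the sample compression argument of [13], and Step 3 uses the exchangeability argument of [14].

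*Proof.* Suppose that the probability is at least a constant $4p>0$ for arbitrarily large $N$. All estimates below are for large $N$, and constants may depend on $p$. Put

$$j=\lceil L^{12/13}\rceil,\quad k=\lceil L^{14/13}\rceil,\quad G=k\lceil3\ln L\rceil,\quad J=j\lceil L^{4/13}\rceil,\quad\rho=\lceil\sqrt J\ln L\rceil,$$

$$T=\Big\lfloor M-L-\frac{\ln M}{2\lambda}+L^{0.93}\Big\rfloor,\qquad t=T-3j,\qquad d=M-t.$$

The event in (3.1) implies that the error is at most $q^T$. Since $M\ge L$, we have $T\ge(M-L+L^{0.93})/2$, and hence $t-j\ge M/L$. Also

$$d=L+\frac{\ln M}{2\lambda}-L^{0.93}+O(j), \tag{3.2}$$

so $L/2\le d\le2L$. We will contradict (3.2).

*Step 1: A reduced problem.* Choose $j$ of the ranks $1,\dots,t-j$ at random and call them slots. When the error is at most $q^T$, the expected total squared error on the slots is at most $jLq^{2T}/M$. This total exceeds $L^2q^{2T}/M$ with probability at most $j/L=o(1)$. We can therefore fix the slots so that, with probability at least $2p$, the error is at most $q^T$ and each slot has error at most $Lq^T/\sqrt M$.

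Now condition on the locations of the $t$ ranks in $\{1,\dots,t+j\}$ that are not slots. Condition also on all locations and amplitudes of rank above $t+2J$. Choose these values so that the probability remains at least $2p$. List the $t$ fixed locations as $S(0),\dots,S(t-1)$, in order of decreasing rank.

Subtract the known tail and divide by $q^t$. The other $2J$ locations are drawn without replacement from a pool $\Gamma$ of at least $N/2$ indices. Drawing them with replacement produces a repetition with probability $o(1)$. We thus obtain a decoder for

$$x=\sum_{\ell=0}^{t-1}a_\ell e_{S(\ell)}+\sum_{s=1}^{j}A_se_{i_s}+\sum_{s=j+1}^{2J}q^su_se_{i_s}. \tag{3.3}$$

All variables here are independent. The $i_s$ are uniform on $\Gamma$, and the $u_s$ are uniform on $[1-\eta,1]$. The amplitudes $a_\ell$ and $A_s$ are uniform on intervals of length at least $\eta q^{j-\ell}$ and $\eta q^{-j}$ respectively.

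Put $\tau=q^{3j}$. Say that the decoder *succeeds* if the $i_s$ are distinct and its output $\hat x$ satisfies

$$\|\hat x-x\|_\infty\le\tau,\qquad|\hat x_{i_s}-A_s|\le\tau L/\sqrt M\quad(s\le j). \tag{3.4}$$

It succeeds with probability at least $p$.

*Step 2: Most columns have bounded coordinates along $\Phi_S$.* Call $(i_1,\dots,i_{2J})$ good if the conditional probability of success is at least $p/2$. The locations are good with probability at least $p/2$. We claim that for good locations,

$$\Phi_Sb+\sum_{s=j+1}^{j+k}c_s\phi_{i_s}=0\ \text{ and }\ \|c\|_\infty\le1\quad\Longrightarrow\quad\|b\|_\infty\le q^{-k}. \tag{3.5}$$

If not, multiply $(b,c)$ by $3\tau/\|b\|_\infty$ to obtain $z\in\ker\Phi$ with $\|z\|_\infty\ge3\tau$. For $\nu=0,\dots,\lceil4/p\rceil$, Lemma 1 bounds the total variation distance between $x$ and $x+\nu z$ by

$$\frac{3\nu\tau}{\eta}\Big(\sum_{\ell\ge0}q^{\ell-j}+\sum_{s=j+1}^{j+k}q^{k-s}\Big)=O(q^{2j}/\eta)=o(1).$$

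These signals all have the same measurements. So each of the events $\|\hat x-x-\nu z\|_\infty\le\tau$ has conditional probability at least $p/4$. They are disjoint and there are more than $4/p$ of them, which is impossible. This proves (3.5).

Taking $c=0$ shows that $\Phi_S$ is injective. Let $P:\mathbb R^M\to\mathbb R^d$ be a linear surjection whose kernel is the range of $\Phi_S$. For each $B\subseteq\Gamma$ such that $(P\phi_i)_{i\in B}$ is linearly independent, fix a left inverse $\alpha_B$ of $\Phi_S$ that vanishes on $\phi_i$ for all $i\in B$.

For good locations, apply Lemma 2 to the vectors $P\phi_{i_s}$ with $j<s\le j+k$. It gives a set $B$ of at most $d$ of these locations. By (3.5), all $k$ of them satisfy $\|\alpha_B\phi_{i_s}\|_\infty\le q^{-k}$.

Let $\beta_0=4d\ln(k+1)/k$. Suppose that for every $B$, more than a fraction $\beta_0$ of $\Gamma$ violates this inequality. A union bound over the positions occupied by $B$ then gives

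$$p/2\le(k+1)^d(1-\beta_0)^{k-d}\le(k+1)^{-d},$$

which is false. Hence $\Phi_S$ has a left inverse $\alpha$ for which

$$I_0=\{i\in\Gamma:\|\alpha\phi_i\|_\infty\le q^{-k}\}$$

has at least $(1-\beta_0)|\Gamma|$ elements.

*Step 3: Coordinates for the other $d$ dimensions.* Let $\psi_i=P\phi_i$ for $i\in I_0$, and $\psi_i=0$ otherwise. Say that a sample from $\Gamma$ *covers* $i$ if $\psi_i$ is a combination of the sampled $\psi$'s with coefficients in $[-1,1]$. Call $i\in I_0$ *ordinary* if $k$ independent uniform draws cover it with probability at least $1/2$. Let $I$ be the set of ordinary indices.

By Lemma 2, among any $k+1$ draws, all but at most $d$ are covered by the others. So $k$ draws fail to cover a uniform index with probability at most $d/(k+1)$. Markov's inequality gives $|I|=(1-\beta)|\Gamma|$, where

$$\beta\le\beta_0+\frac{2d}{k+1}=O(L^{-1/13}\ln L). \tag{3.6}$$

Choose a basis from $(\psi_i)_{i\in I}$ by Lemma 2. Its members are ordinary, so $G$ independent draws cover all of them with probability at least $1-d\,2^{-3\ln L}=1-o(1)$.

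Let $E$ be the space of $v\in\mathbb R^M$ for which $Pv$ lies in the span of this basis, and let $\kappa v$ be the coordinate vector of $Pv$. Then $(\alpha v,\kappa v)$ is a system of linear coordinates on $E$, and

$$\|\alpha\phi_i\|_\infty\le q^{-k},\qquad\|\kappa\phi_i\|_\infty\le1\qquad(i\in I). \tag{3.7}$$

For $r\in\{j,2j,\dots,J\}$, define a norm on $E$ by

$$\|v\|_{(r)}=\max\Big\{\max_\ell\frac{|(\alpha v)_\ell|}{h_\ell},\ \frac{\|\kappa v\|_\infty}{\sigma_r}\Big\},\qquad h_\ell=q^{2j-\ell/2},\quad\sigma_r=q^{r+3G}.$$

Let $\omega=((i_s,u_s))_{s\le r}$ consist of independent uniform points of $\Gamma\times[1-\eta,1]$. The variables $u_1,\dots,u_j$ are new and do not occur in (3.3). Put

$$V(\omega)=\sum_{s\le r,\ i_s\in I}q^su_s\phi_{i_s}.$$

Let $Z(\omega)$ record the pairs $(s,i_s)$ with $i_s\notin I$. Obtain $Q_r(\omega)\in E$ by rounding each coordinate of $V(\omega)$ to the nearest multiple of the corresponding step, $h_\ell$ or $\sigma_r$.

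By (3.7), $\|\alpha V\|_\infty\le q^{-k}/(1-q)$. So the coordinates with $\ell\ge3k$ always round to zero, and $Q_r$ is supported on a fixed set of at most $3k+d\le4k$ coordinates. Counting their possible values gives

$$\ln\#\{\text{values of }Q_J\}\le d\lambda J+O(LG+k^2). \tag{3.8}$$

*Step 4: Decoding from rounded data.* Let $r\ge2j$. Call $\omega$ *decodable* if the probability of success is at least $p/2$, given $i_1,\dots,i_r$ and those $u_s$ with $j<s\le r$ and $i_s\in I$. Then $\omega$ is decodable with probability at least $p/2$.

Consider the following randomized procedure. Its inputs are a vector $v\in E$, the record $Z(\omega)$, and $i_1,\dots,i_j$. It draws $a$, $A$, the $u_s$ with $j<s\le r$ and $i_s\notin I$, and all $(i_s,u_s)$ with $s>r$. It adds the measurements of these terms of (3.3) to $v$, and applies the decoder to obtain $\hat x$.

We claim that if $\omega$ is decodable and $\|v-V(\omega)\|_{(r)}\le2$, then with probability at least $p/4$ the following all hold:

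1. The set $\{i\in\Gamma:|\hat x_i|>\tau\}$ has at most $2J$ elements and contains $i_{j+1},\dots,i_{2j}$.
2. For each $s\le j$ with $i_s\in I$, we have $|\hat x_{i_s}-A_s-q^su_s|\le\tau L/\sqrt M$.
3. We have $\|\alpha v-(\hat x_S-a)-\alpha V(\omega)\|_\infty\le2\tau$.

To see this, let $x$ be the signal (3.3) assembled from $\omega$ and the draws, and let $e=v-V(\omega)$. The decoder receives

$$\Phi x+\sum_{s\le j,\ i_s\in I}q^su_s\phi_{i_s}+e. \tag{3.9}$$

With probability $1-o(1)$, the draws $i_{r+1},\dots,i_{r+G}$ cover the basis. In that case $Pe=\sum_{s=r+1}^{r+G}c_s\psi_{i_s}$, where $|c_s|\le2d\sigma_r$ and we take $c_s=0$ if $i_s\notin I_0$. Thus

$$e=\Phi_Sb+\sum_{s=r+1}^{r+G}c_s\phi_{i_s},\qquad\|b-\alpha e\|_\infty\le2dG\sigma_rq^{-k}\le\tau.$$

So (3.9) equals $\Phi(x+z)$. Here $z$ adds $b$ to $a$, adds $q^su_s$ to each ordinary slot, and adds $c_s$ to the amplitude at $i_s$ for $r<s\le r+G$.

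For fixed $\omega$ and $v$, this shift depends only on the drawn locations. Given those locations, Lemma 1 shows that it changes the law of the drawn amplitudes by at most

$$\sum_\ell\frac{3h_\ell}{\eta q^{j-\ell}}+\sum_{s\le j}\frac{q^s}{\eta q^{-j}}+\sum_{s=r+1}^{r+G}\frac{2d\sigma_r}{\eta q^s}=O(q^j/\eta)=o(1).$$

Hence, with probability at least $p/2-o(1)$, the vector $x+z$ is a signal of the form (3.3) on which the decoder succeeds. Properties 1–3 now follow from (3.4), using $q^{2j}/2>2\tau$ for the first.

*Step 5: An entropy recursion.* Let $m=\lceil\sqrt M\rceil$, and write

$$u_s=1-\eta+\eta(D_s+F_s)/m.$$

The digit $D_s$ is uniform on $\{0,\dots,m-1\}$, and $F_s$ is independent of it and uniform on $[0,1)$. Define

$$W_r=\big(Z(\omega);\ F_1,\dots,F_r;\ i_1,\dots,i_j\big),\qquad H_r=H(Q_r\mid W_r).$$

For $r\ge2j$, let $\omega^+=((i_{s+j},u_{s+j}))_{s\le r-j}$, so that

$$V(\omega)=\sum_{s\le j,\ i_s\in I}q^su_s\phi_{i_s}+q^jV(\omega^+). \tag{3.10}$$

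Let $\Theta$ consist of the digits $D_s$ with $s\le j$ and $i_s\in I$, the locations $i_{j+1},\dots,i_{2j}$, and $Q_{r-j}(\omega^+)$. The chain rule and independence give

$$H(\Theta\mid W_r)=j(1-\beta)\ln(m|I|)+H_{r-j}. \tag{3.11}$$

We next show that

$$H(\Theta\mid Q_r,W_r)=O(\rho J). \tag{3.12}$$

By Lemma 3, with probability $1-o(1/L)$ there is a decodable $\omega'$ that differs from $\omega$ in at most $\rho$ positions. A *hint* lists these positions. For each one it gives $i_s$, $D_s$, $i'_s$, and $u'_s$ rounded to a multiple of $q^{2J}$. There are $e^{O(\rho J)}$ possible hints.

The correct hint and $W_r$ determine $Z(\omega')$ and $i'_1,\dots,i'_j$. They also determine an approximation $\xi\in E$ to $V(\omega')-V(\omega)$. By (3.7), its error is at most $\rho q^{2J-k}\le\tau$ in each $\alpha$-coordinate and at most $\rho q^{2J}\le\sigma_r$ in each $\kappa$-coordinate. So $v=Q_r(\omega)+\xi$ satisfies $\|v-V(\omega')\|_{(r)}\le2$, and Step 4 applies to $\omega'$.

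A run in which Properties 1–3 hold narrows down $\Theta$ as follows.

- Property 1 and the hint leave at most $(2J)^j$ choices for $i_{j+1},\dots,i_{2j}$.
- Given $F_s$ with $s\le j$, the possible values of $q^su_s$ are at least $q^j\eta/m>2\tau L/\sqrt M$ apart. So Property 2 and the hint determine the digits in $\Theta$, and with them the first sum in (3.10).
- Property 3 and $\xi$ give $\alpha V(\omega)$ to within $3\tau$, while $Q_r$ gives $\kappa V(\omega)$ to within $\sigma_r$. Since $\tau q^{-j}\le h_\ell$ and $\sigma_rq^{-j}=\sigma_{r-j}$, equation (3.10) locates $V(\omega^+)$ to within $3$ in $\|\cdot\|_{(r-j)}$. This leaves at most $8^{4k}$ choices for $Q_{r-j}(\omega^+)$.

Run the procedure $\lceil L\rceil$ times for every possible hint, discarding runs in which the set in Property 1 has more than $2J$ elements. This produces a list of $e^{O(\rho J)}$ candidates, which contains $\Theta$ with probability at least $1-1/L$. Given $W_r$, the variable $\Theta$ takes at most $(Nm)^r=e^{O(JL)}$ values. Lemma 4 proves (3.12).

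Since $H_r\ge H(\Theta\mid W_r)-H(\Theta\mid Q_r,W_r)$, we conclude that

$$H_r\ge H_{r-j}+j(1-\beta)\ln(m|I|)-O(\rho J).$$

Sum over $r=2j,3j,\dots,J$ and compare with (3.8):

$$d\lambda J+O(LG+k^2)\ge(J-j)(1-\beta)\ln(m|I|)-O(\rho J^2/j).$$

Finally, $\ln(m|I|)=\lambda L+\frac12\ln M+O(1)$. Dividing by $\lambda J$ gives

$$d\ge L+\frac{\ln M}{2\lambda}-O\Big(L\beta+\frac{\rho J}{j}+\frac{Lj+LG+k^2}{J}\Big)=L+\frac{\ln M}{2\lambda}-O(L^{12/13}\ln L).$$

Since $12/13<0.93$, this contradicts (3.2). □

Because $\|X-X_T\|_2=O(q^T)$, we obtain the following.

**Corollary 1:** Let $L\le M\le N/4$ and $M-L\le T\le M$. For every matrix and decoder, with probability tending to one,

$$\|\Delta(\Phi X)-X\|_2\ge N^{-o(1)}\sqrt T\,\|X-X_T\|_2. \tag{3.13}$$

The $\sqrt T$ loss in [1] can be removed when measurements are plentiful [3]. Corollary 1 shows that, up to a factor $N^{o(1)}$, every method suffers it once $T$ comes within $L$ of $M$.

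## 4. Regular Orthogonal Matching Pursuit and Orthogonal Least Squares

From now on $\Phi$ is Gaussian and $\eta\to0$. We condition on $X=x$ and relabel so that $x_n=q^nu_n$ for $n\le N/2$. Write $x_{>t}$ for $x$ with its first $t$ entries set to zero.

For a fixed $t<M$, put $S=\{1,\dots,t\}$ and $d=M-t$. For $i>t$, let $g_i$ be the projection of $\phi_i$ orthogonal to the range of $\Phi_S$. Given $\Phi_S$, these are independent standard Gaussian vectors in a $d$-dimensional space.

**Lemma 5:** Let $L\le M\le N/4$, and fix $\epsilon>0$ and $K\ge1$. Put $a=\gamma q^{-2(K-1)}$ for KOMP, and $a=K=1$ for OLS. With probability tending to one, the following holds for all $t\ge0$ with $M-t\ge(a+\epsilon)L$. If the selected set is $\{1,\dots,t\}$, then the next iteration enlarges it to $\{1,\dots,t+K\}$.

*Proof.* Fix $t$, and let $c_i=x_i/\|x_{>t}\|_2$. The residual is a multiple of the standard Gaussian vector $w=\sum_{i>t}c_ig_i$. We can write

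$$g_i=c_iw+\sqrt{1-c_i^2}\,z_i,$$

where each $z_i$ is standard Gaussian and independent of $w$.

Let $\theta=\sqrt{1-q^2}$. For large $N$ the $c_i$ are non-increasing, and $c_{t+s}\le2q^{s-1}$. For each fixed $s$, we have $c_{t+s}\to\theta q^{s-1}$ uniformly in $t$.

OLS and KOMP rank the columns by the respective scores

$$\frac{|\langle g_i,w\rangle|}{\|g_i\|_2\|w\|_2}\qquad\text{and}\qquad\frac{|\langle g_i,w\rangle|}{\sqrt d\,\|w\|_2}.$$

Fix a small $\delta>0$. By Gaussian concentration, except with probability $e^{-\Omega(d)}$, we have $\|w\|_2\le2\sqrt d$, and the score of $g_i$ is within $\delta$ of $c_i$ for all $t<i\le t+d$.

Except with probability $\sum_{i>t+d}\sqrt{c_i}=e^{-\Omega(d)}$, we also have $\|z_i\|_2\ge\sqrt{c_i}$ for all $i>t+d$. For these $i$, the score of $g_i$ then exceeds that of $z_i$ by at most $O(\sqrt{dc_i})\le\delta$.

Put $b=\theta q^{K-1}-3\delta$. If $\delta$ is small, the top $K$ scores therefore belong to $t+1,\dots,t+K$, unless some $z_i$ with $i>t+d$ has score at least $b$.

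For KOMP, this last event has probability at most $2Ne^{-b^2d/2}$. For OLS, it has probability at most $N(1-b^2)^{(d-1)/2}$. Indeed, the squared sine of the angle between $z_i$ and $w$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, whose distribution function at $s$ is at most $s^{(d-1)/2}$.

For small enough $\delta$, all these probabilities sum to $o(1)$ over $d\ge(a+\epsilon)L$. □

**Lemma 6:** Let $1\le t<M$. Let $f\ne0$ be supported off $S$ and determined by $\Phi_S$ and the $g_i$. Then $\|\Phi_S^\dagger\Phi f\|_2^2/\|f\|_2^2$ has the law of a ratio $\chi^2_t/\chi^2_{d+1}$ of independent chi-squared variables.

*Proof.* Given $\Phi_S$ and the $g_i$, the component of $\Phi f/\|f\|_2$ in the range of $\Phi_S$ is standard Gaussian. So the ratio has the law of $h^{\mathsf T}(\Phi_S^{\mathsf T}\Phi_S)^{-1}h$, with $h\in\mathbb R^t$ standard Gaussian and independent of $\Phi_S$. For a fixed unit vector $v$, the reciprocal of $v^{\mathsf T}(\Phi_S^{\mathsf T}\Phi_S)^{-1}v$ has the law $\chi^2_{d+1}$. To see this, rotate $v$ to $e_1$; the reciprocal becomes the squared distance of one column from the span of the others. □

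**Theorem 2:** Let $\Phi$ be Gaussian, $\eta\to0$, and $L\le M\le N/4$. Fix $\epsilon>0$. Put $a=1$ for OLS and $a=\gamma$ for OMP. Then, with probability tending to one, the estimate after $T=\max\{0,\lfloor M-(a+\epsilon)L\rfloor\}$ iterations satisfies

$$\|\tilde x-X\|_2\le\sqrt M\,N^{a+\epsilon}q^M. \tag{4.1}$$

*Proof.* If $T=0$, the left side is $O(1)$ and the right side is at least $q\sqrt M$. Otherwise, by Lemma 5, the output equals the least squares fit on $S=\{1,\dots,T\}$ with probability tending to one. The squared error of this fit is

$$\|x_{>T}\|_2^2+\|\Phi_S^\dagger\Phi x_{>T}\|_2^2.$$

By Lemma 6, its expectation is

$$\|x_{>T}\|_2^2\Big(1+\frac{T}{M-T-1}\Big)=O\Big(\frac ML\,N^{2(a+\epsilon)}q^{2M}\Big).$$

Markov's inequality gives (4.1). □

Theorems 1 and 2 prove (2.4). On these signals, no choice of matrix and decoder beats Gaussian measurements with OLS by any fixed power of $N$.

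## 5. K-fold Orthogonal Matching Pursuit

The exponent $\gamma$ for OMP exceeds the optimal exponent $1$. One might hope to close the gap by continuing past the first wrong selection, or by selecting several indices at once as recommended in [1]. Neither works.

**Theorem 3:** Let $\Phi$ be Gaussian, $\eta\to0$, $M/L\to\infty$, and $M\le N/4$. Fix $K\ge1$ and $0<\epsilon<1$. With probability tending to one, every iterate $\tilde x$ of KOMP satisfies

$$\|\tilde x-X\|_2\ge\sqrt M\,N^{\gamma-\epsilon}q^M. \tag{5.1}$$

The same bound holds for every truncation of an iterate.

*Proof.* Let $t$ be the largest multiple of $K$ with $d=M-t\ge(\gamma q^{-2(K-1)}+1)L$. Then $d=\Theta(L)$ and $t\ge M/2$. For $n\le t+1$ we have $x_n\ge(q/2)N^{\gamma+1}q^M$. So any estimate that vanishes at such an $n$ satisfies (5.1). This settles the iterates with at most $t$ indices.

By Lemma 5, KOMP reaches $S=\{1,\dots,t\}$ with probability tending to one. From there it coincides with KOMP applied to the columns $g_i$ and the data $\sum_{i>t}x_ig_i$. We study this auxiliary run without conditioning on the earlier selections. Its residual $r$ is almost surely non-zero at the start of each iteration. We now call $|\langle g_i,r\rangle|/\|r\|_2$ the score of $i$. Fix a small $\delta>0$ and a large integer $s$.

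First, with probability tending to one, every selected index has score at least

$$\zeta=\sqrt{(2-\delta)\ln N}. \tag{5.2}$$

To prove this, take a $(1/L)$-net of the unit sphere, of size $e^{O(L\ln L)}$. For a net point $v$, the number of $i>t$ with $\langle g_i,v\rangle\ge\zeta+1$ is binomial with mean at least $N^{\delta/4}$. It is less than $K$ with probability at most $\exp(-N^{\delta/4}/8)$. Also, all $\|g_i\|_2\le L$ with probability tending to one. So every unit vector has inner product at least $\zeta$ with at least $K$ columns. For the vector $r/\|r\|_2$, these columns are not yet selected, and the claim follows.

Second, we bound the scores of correct indices. Let $A$ be a fixed set of indices in $(t,N/2]$, and let $i\in A$. Put $w_A=\sum_{n\in A}x_ng_n/\|x_A\|_2$. Then

$$g_i=\frac{x_i}{\|x_A\|_2}w_A+z,$$

where $z$ is centered Gaussian with covariance at most the identity. It is independent of $w_A$ and of the columns outside $A$.

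Adapting an argument of [5], consider the run in which the indices of $A$ are forbidden. This run is independent of $z$ and has at most $d$ iterations. It agrees with the auxiliary run up to the start of the first iteration that selects from $A$. Hence, except with probability $2dN^{-\delta^2/2}$, the score of $i$ in that iteration is at most

$$\frac{x_i}{\|x_A\|_2}\,\|\Pi w_A\|_2+\delta\sqrt{\ln N}, \tag{5.3}$$

where $\Pi$ projects orthogonally to the columns already selected.

Let $n_*=\lceil M-(\gamma-\epsilon/2)L\rceil$ and $A_*=\{n_*,\dots,n_*+s\}$. Apply (5.3) to the $O(L)$ pairs $A=\{n,i\}$ with $t<n\le n_*-s$ and $i\in A_*$. With probability tending to one, all of them have $\|w_A\|_2\le2\sqrt d$, so (5.3) is at most

$$4q^s\sqrt d+\delta\sqrt{\ln N}<\zeta.$$

Thus an index of $A_*$ can be selected only after all of $t+1,\dots,n_*-s$ have been selected in earlier iterations.

Now apply (5.3) to $A=A_*$ and each $i\in A_*$. By the previous paragraph, $\|\Pi w_{A_*}\|_2^2$ is at most the squared distance from $w_{A_*}$ to the span of $g_{t+1},\dots,g_{n_*-s}$. This distance squared is chi-squared with $M-n_*+s=(\gamma-\epsilon/2)L+O(1)$ degrees of freedom. Also

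$$\frac{x_i^2}{\|x_{A_*}\|_2^2}\le\frac{1-q^2}{1-q^{2s}}+o(1).$$

Since $(1-q^2)\gamma L=2\ln N$, with probability tending to one the bound (5.3) is at most

$$\Bigg(\sqrt{\frac{2-\epsilon/\gamma}{1-q^{2s}}}+\delta+o(1)\Bigg)\sqrt{\ln N}.$$

This is less than $\zeta$ for small $\delta$ and large $s$. So no index of $A_*$ is ever selected.

Let $f$ be the coefficient error of an iterate of the auxiliary run. We have shown that, with probability tending to one, every such $f$ satisfies

$$\|f\|_2\ge x_{n_*}\ge(q/2)N^{\gamma-\epsilon/2}q^M.$$

The normal equations for the corresponding KOMP iterate give $\tilde x_S-x_S=\Phi_S^\dagger\Phi f$. By Lemma 6 and chi-squared concentration,

$$\|\Phi_S^\dagger\Phi f\|_2^2\ge\frac{t}{4d}\|f\|_2^2,$$

except with probability $e^{-\Omega(L)}$. A union bound covers the at most $d$ iterates. Since $t/d=\Omega(M/L)$, the error on $S$ alone satisfies (5.1). A truncation either retains this error or vanishes somewhere on $S$, so it satisfies (5.1) too. □

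## 6. Conclusion

For the random signals (2.2) with $\eta\to0$, and for $\ln N\ll M\le N/4$, the results are as follows. Each holds with probability tending to one.

| Method | $\ell_2$ error |
|---|---|
| Any matrix, any decoder | at least $\sqrt M\,N^{1-o(1)}q^M$ |
| Gaussian matrix, OLS, suitably stopped | $\sqrt M\,N^{1+o(1)}q^M$ |
| Gaussian matrix, best OMP iterate | $\sqrt M\,N^{\gamma+o(1)}q^M$ |
| Gaussian matrix, any KOMP iterate, fixed $K$ | at least $\sqrt M\,N^{\gamma-o(1)}q^M$ |

At the decay rate $q=0.9$ used in [1], we have $\gamma=1.109\ldots$. In this model, Maleh's prediction therefore holds in a precise form. The error of OMP can be reduced by a factor of about $N^{0.109}$, by normalizing the projected columns, and no method gains a higher power of $N$.

These statements are asymptotic and concern fixed $q$ and non-adaptive real measurements. They do not rank the algorithms at the size $N=256$ tested in [1]. The lower bound applies to the worst case over all signals with $|x_{(n)}|\le q^n$, but we do not claim the upper bounds for that whole class. We also leave open the exact exponent of KOMP for $K\ge2$.
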